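# The optimal approximation ratio for diversity over clustered data under a partition constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In intra-cluster diversification we are given overlapping clusters in a metric space, each with a budget. We select disjoint subsets, one per cluster, to maximize a monotone submodular quality function plus the sum of the distances inside the subsets. A partition constraint allows at most one selected object in each part of a given partition. Zhang and Gionis introduced the problem and gave a greedy 6-approximation whose analysis needs every cluster to be filled.

For every fixed $\varepsilon>0$ we give a randomized polynomial-time $(4+\varepsilon)$-approximation for arbitrary clusters, budgets and partitions. We also prove that, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves $4-\varepsilon$. The lower bound uses the partition constraint, but needs no quality function and only distances 1 and 2. Under this constraint and hypothesis, the optimal ratio is therefore 4, exactly twice that for a single collection.

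## 1 Introduction

The *dispersion problem* asks for a bounded number of objects whose pairwise distances have maximum sum. The *diversification problem* adds a quality function to this objective. For a single collection of objects their approximability is understood. Factor 2 is achievable with a monotone submodular quality function and a matroid constraint [3], and it is optimal under standard hypotheses [2, 3].

Zhang and Gionis [15] asked what happens when the objects form overlapping clusters, each of which needs its own diverse description. The clusters now compete for objects. In the general form of their problem the objects are also partitioned, for instance into groups of variants of one keyword, and each part may be used once. They showed that the usual greedy and local-search methods have unbounded ratio, and that greedily adding pairs gives a 6-approximation (for even budgets, if there is a quality function).

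Their work leaves open whether clustering makes diversification inherently harder, and by how much. Their algorithm also presumes that it can fill every cluster. When clusters run out of objects its ratio is unbounded (Lemma 4.1).

We answer the question for the general form of the problem. Our contributions are the following.

- We give a randomized polynomial-time $(4+\varepsilon)$-approximation for every fixed $\varepsilon>0$, with a monotone submodular quality function and a partition constraint. It makes no assumption on budgets or cluster sizes (Theorem 5.5).
- We show that, with the partition constraint, ratio $4-\varepsilon$ is impossible in polynomial time under the randomized Exponential Time Hypothesis, or ETH (Theorem 6.1).

The number 4 has a simple explanation. An empty cluster can find a set worth half of its optimal set. Taking an object from another cluster costs the distances incident to that object, and these costs add up to twice the current value. So a local optimum should satisfy $\mathrm{OPT}/2\le 2\,\mathrm{ALG}$. However, a cluster that has reached its budget must also discard objects. Paying for this turns $2\,\mathrm{ALG}$ into $3\,\mathrm{ALG}$, and the ratio is 6 again.

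We avoid this payment by letting a cluster refill at the moment it loses objects. The refill takes objects from further clusters, and the whole cascade forms one move, which we optimize over a polytope. The difficulty is that the gain of a refill is not concave: new objects are worth little in a cluster that has shrunk. We therefore give each cluster a *credit*, which may be smaller than its dispersion. An invariant keeps the difference large enough to pay for the error of a linear estimate.

Section 2 reviews related work and Section 3 defines the problem. Section 4 develops credits for one cluster, and Section 5 presents the algorithm. Section 6 proves the lower bound and Section 7 concludes. The more routine proofs are in the Appendix.

## 2 Related work

Ravi et al. [13] gave a constant-factor approximation for metric dispersion. Hassin et al. [11] obtained factor 2, also for several disjoint subsets of one collection, by comparing dispersion with matchings. Like Zhang and Gionis [15], we rely on that comparison. Borodin et al. [3] and Abbassi et al. [1] obtained factor 2 under a matroid constraint. This factor is optimal under the planted clique hypothesis and under ETH [2, 3].

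Cevallos et al. [6] gave an approximation scheme for negative-type distances under two matroid constraints. It does not apply here, because distances that are zero across clusters are in general neither metric nor of negative type. We know of no published improvement on [15].

Our algorithm borrows several ideas. Local search guided by an auxiliary potential appears in [6, 10, 14], and alternating exchanges of bounded length appear in [6, 12]. To maximize a submodular plus a linear function we use Feldman's version [9] of a method of Sviridenko et al. [14]. Our rounding starts from the independent rounding of Călinescu et al. [4].

Cardinal and Dumeunier [5] proved that maximizing the sum of squared part sizes in a set cover is NP-hard below factor 2, using a construction of Feige et al. [8]. Our lower bound shows that, with a partition constraint, their factor 2 multiplies with the factor 2 of metric dispersion. For the latter we use a theorem of Dinur and Manurangsi [7].

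## 3 Notation and problem definition

The input consists of a ground set $U$ with a metric $d$, clusters $C_1,\dots,C_m\subseteq U$, budgets $b_1,\dots,b_m$, and a partition $\mathcal P$ of $U$ into *parts*. A non-negative monotone submodular *quality function* $Q$ is given by a value oracle. We may assume $Q(\emptyset)=0$.

A solution consists of pairwise disjoint sets $S_j\subseteq C_j$ with $|S_j|\le b_j$, whose union has at most one element in each part. The problem ICDQ is to maximize
$$Q\Big(\bigcup_j S_j\Big)+\sum_j D(S_j),\qquad\text{where } D(S)=\sum_{\{u,v\}\subseteq S}d(u,v).$$
A trade-off parameter can be absorbed in $d$, and we allow zero distances. We write ICD for the case $Q=0$. The ratio of a randomized algorithm is $\mathrm{OPT}$ divided by its expected value.

**Vectors.** All vectors are non-negative. We write $x(P)=\sum_{v\in P}x(v)$, and $|x|$ for the sum of all coordinates. We identify a set $T$, or a single element, with its indicator vector $\mathbf 1_T$. Let $(a)_+=\max\{a,0\}$ and
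$$d(x,y)=\sum_{u,v}x(u)y(v)d(u,v),\qquad D(x)=\tfrac12 d(x,x).$$
Summing triangle inequalities gives
$$|y|\,D(x)\le |x|\,d(y,x). \tag{1}$$

A *pairing* in a vector $o$ assigns weights $\omega(e)\ge0$ to pairs $e$ so that $\sum_{e\ni v}\omega(e)\le o(v)$ for all $v$. Its *length* is $w=\sum_e\omega(e)d(e)$. Again by the triangle inequality,
$$d(y,o)\ge |y|\,w\qquad\text{for every } y. \tag{2}$$
Every nonempty set $T$ has a matching of length at least $D(T)/|T|$, since its pairs split into at most $|T|$ matchings.

The multilinear extension $F(x)$ is the expected quality of a set that contains each $v$ independently with probability $x(v)$.

## 4 Maximizing dispersion

We begin with a limitation of the greedy algorithm of [15]. It repeatedly adds the available pair $e$ of an unsaturated cluster $j$ that maximizes $(b_j-1)d(e)$. Such a pair need not exist, in which case we let the algorithm stop.

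**Lemma 4.1.** *The ratio of this algorithm for ICD is unbounded, even if all parts are singletons and $b_j\le|C_j|$ for all $j$.*

*Proof.* Let $b\ge4$ be even and let $W$ have $b$ elements. For $j=1,\dots,b^2$ create a cluster $W\cup\{u_j,v_j\}$ with budget $b$ and a cluster $\{u_j,z_j\}$ with budget 2. Put $d(u_j,v_j)=2$, put each $z_j$ at distance $b$ from everything else, and let the other distances be 1.

The algorithm first takes all pairs $\{u_j,v_j\}$. Afterwards it can use only $W$, so its value is $O(b^2)$. The pairs $\{u_j,z_j\}$ have total value $b^3$. ∎

**Proposed method.** Fix an integer $K\ge10$ and let $\delta=1/K$. Sets of at most $K^2$ elements will be handled by enumeration. In the rest of this section we consider one cluster with budget $b>K^2$, holding a vector $x$ with $|x|\le b$. Put $\hat D(x)=(1-4/|x|)_+D(x)$, with $\hat D(0)=0$.

**Definition 4.2.** A number $\Psi$ is a *credit* for $x$ if $0\le\Psi\le\hat D(x)$ and
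$$3D(x)+D(y)\ge\big(2+2|y|/b\big)\Psi\qquad\text{for all } y\le x. \tag{3}$$

For $|y|\le b/2$, inequality (3) follows from $\Psi\le D(x)$. For larger $y$ it forces a reserve $D(x)-\Psi$ whenever $y$ is concentrated in a small region. The algorithm never tests (3), because each of its operations preserves it.

Let $\Psi$ be a credit for $x$, and let $s=|x|$. Define
$$\theta=\frac{\Psi}{D(x)},\qquad \nu=\frac{4\Psi}{s(s-4)},$$
with $\theta=\nu=0$ if $\Psi=0$.

**Lemma 4.3 (removal).** *Let $r\le x$ and $a=x-r$. Then $\Psi_a=\Psi\hat D(a)/\hat D(x)$, taken to be $0$ if $\Psi=0$, is a credit for $a$, and*
$$\Psi_a\ge\Psi-\theta\,d(r,x)-\nu|r|+\theta D(r).$$

*Proof.* Assume $\Psi>0$, and let $\tau=D(a)/D(x)\le1$. Then $\Psi_a\le\hat D(a)$ and $\Psi_a\le\tau\Psi$. Since $3D(a)+D(y)\ge\tau(3D(x)+D(y))$, inequality (3) is preserved.

Let $a\neq0$. By (1), $D(x)\ge D(a)+d(r,a)\ge sD(a)/|a|$. Hence
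$$\hat D(a)\ge\Big(1-\frac4s\Big)D(a)-\frac{4|r|}{s}\cdot\frac{D(a)}{|a|}\ge\Big(1-\frac4s\Big)D(a)-\frac{4|r|}{s^2}D(x).$$
Multiplying by $\Psi/\hat D(x)$ gives $\Psi_a\ge\theta D(a)-\nu|r|$, which also holds for $a=0$. Finally, $D(a)=D(x)-d(r,x)+D(r)$. ∎

**Lemma 4.4 (insertion).** *Let $\Psi_a$ be a credit for $a$. Let $o$ contain a pairing of length $w$, and let $|a|+|o|\le b$. Then $\Psi_a+\kappa w$ is a credit for $a+o$, where*
$$\kappa=\min\big\{(|a|+|o|/2-4)_+,\ b/2\big\}.$$

*Proof.* By (2), the increase in dispersion is
$$\Delta=d(a,o)+D(o)\ge(|a|+|o|/2)\,w.$$
Thus $\hat D$ increases by at least $(1-4/|a+o|)_+\Delta\ge\kappa w$.

To check (3), write $y=y_1+y_2$ with $y_1\le a$ and $y_2\le o$. Expanding both sides verifies the identity
$$\Delta+D(y)-D(y_1)=d(y,o)+d(a,y_2)+d(a-y_1,o-y_2)+D(o-y_2).$$
Drop its last two terms, apply (2), and apply (3) to $y_1\le a$. This gives
$$3D(a+o)+D(y)\ge\big(2+2|y_1|/b\big)\Psi_a+2\Delta+|y|w+d(a,y_2).$$
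As $|y|w\ge(2|y|/b)\kappa w$, it remains to show that
$$2(\Delta-\kappa w)+d(a,y_2)\ge2|y_2|\Psi_a/b.$$

By (1), the right side is at most $(2|a|/b)\,d(a,y_2)$. This settles the case $|a|\le b/2$. Otherwise we use $\kappa w\le \frac{b}{2|a|}d(a,o)$, which follows from (2), and obtain
$$2(\Delta-\kappa w)\ge\frac{2|a|-b}{|a|}\,d(a,o)\ge\Big(\frac{2|a|}{b}-1\Big)d(a,y_2).\qquad∎$$

**Prices.** We call the cluster *full* if $s\ge(1-\delta)b$. The *price* of $v$ is
$$p(v)=\theta\,d(v,x)+\nu+\begin{cases}2(1-\theta+\delta)D(x)/s&\text{if the cluster is full,}\\0&\text{otherwise.}\end{cases}$$
By Lemma 4.3, removing $r$ costs at most $p\cdot r$ in credit.

Since $\Psi\le\hat D(x)$, we have $\nu s\le4D(x)/s$. If the cluster is not full, then $p\cdot x=2\Psi+\nu s\le2(1-2/s)_+D(x)$. If it is full, then $p\cdot x\le(2+2\delta+4/s)D(x)$. In both cases
$$p\cdot x\le(2+O(\delta))\,(1-2/s)_+\,D(x). \tag{4}$$

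**Full clusters.** Now let the cluster be full. Let $q\ge0$ be any vector; later it will measure the quality lost by removing an element. Define
$$h(v)=\tfrac78d(v,x)+q(v),\qquad\Lambda=\min\{h\cdot y/|y| : y\le x,\ |y|=s/2\}.$$
A minimizer $z^*$ is found by sorting. By scaling, $h\cdot r\ge\Lambda|r|$ whenever $r\le x$ and $|r|\ge s/2$.

A pair $e$ is *long* if $d(e)>8\Lambda/s$, and *short* otherwise. The next two lemmas show that either kind earns about $s\,d(e)/2$. A long pair pays for the room it needs, and a short pair uses room that has been vacated.

**Lemma 4.5 (swap).** *Let the cluster be full, let $e$ be long, and let $r\le x$ with $|r|\le2$. We can compute $z\le x-r$ with $|z|=2$, and a credit $\Psi'$ for $x'=x-r-z+\mathbf 1_e$, such that*
$$\Psi'-q\cdot z\ge\Psi-p\cdot r+(s/2-5)\,d(e).$$

*Proof.* Put $a=x-r$ and $\ell=d(e)$. Let $z$ be $(z^*-r)_+$ scaled down so that $|z|=2$. Then $z\le a$ and
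$$h\cdot z\le\frac{2}{s/2-2}\cdot\frac{\Lambda s}2\le\frac{s^2\ell}{4(s-4)}\le\frac{(s+8)\ell}4.$$
Hence $c=d(z,x)$ satisfies $c\le\frac27(b+8)\ell\le(b/2-2)\ell$. Define
$$\gamma=\tfrac34(s-4)\ell-\tfrac78c,\qquad\Psi'=\Psi_a+\gamma.$$
We have $\gamma-q\cdot z=\frac34(s-4)\ell-h\cdot z\ge(s/2-5)\ell\ge0$. This gives the claimed bound, so it remains to show that $\Psi'$ is a credit.

By (2),
$$D(x')-D(a)\ge(s-4)\ell-c\ge\tfrac43\gamma.$$
Since $|x'|=|a|\ge16$, it follows that $\hat D(x')\ge\hat D(a)+\gamma\ge\Psi'$.

For (3) we may assume $|y|>b/2$. Write $y=y_1+y_2$ with $y_1\le a-z$ and $y_2\le\mathbf 1_e$, and put $y'=y_1+\frac12|y_2|z$. Then $y'\le a$, $|y'|=|y|$, and $D(y')\le D(y_1)+|y_2|c/2$.

Some endpoint $u$ of $e$ has $d(y_1,u)\ge|y_1|\ell/2\ge c/2$. As $y_2(u)\ge|y_2|-1$, we get $D(y)\ge D(y')-c/2$. Applying (3) to $y'\le a$ now yields
$$3D(x')+D(y)\ge\big(2+2|y|/b\big)\Psi_a+3(s-4)\ell-\tfrac72c.$$
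The last two terms sum to $4\gamma\ge(2+2|y|/b)\gamma$. ∎

**Lemma 4.6 (refill).** *Let the cluster be full, let $r\le x$, and let $|o|\le|r|$. Suppose $o$ contains a pairing of length $w$ that uses only short pairs. We can compute a credit $\Psi'$ for $x-r+o$ with*
$$\Psi'\ge\Psi-p\cdot r-\tfrac12\,q\cdot r+(s/2-4)\,w.$$

*Proof.* Apply Lemma 4.3 and then Lemma 4.4, and let $\Psi'=\Psi_a+\kappa w$. If $|r|\le s/2$, then $\kappa\ge s/2-4$ and we are done.

Otherwise write $|r|=(1+t)s/2$ with $0<t\le1$. The pairs are short, so $w\le4\Lambda|o|/s$. The shortfall of the insertion is therefore
$$(s/2-4-\kappa)\,w\le\frac{(ts-|o|)_+}{2}\cdot\frac{4\Lambda|o|}{s}\le\frac{\Lambda st^2}{2}\le\frac{t^2}{1+t}\,h\cdot r.$$
The contribution of $q$ to the last expression is at most $\frac12q\cdot r$. If $D(x)=0$, there is no other contribution.

So assume $D(x)>0$ and put $\sigma=D(r)/D(x)\in[0,1]$. From $D(x-r)\ge0$ we get $d(r,x)\le(1+\sigma)D(x)$. On the other hand, Lemma 4.3 and the definition of $p$ give
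$$\Psi_a\ge\Psi-p\cdot r+\big[\theta\sigma+(1+t)(1-\theta+\delta)\big]D(x).$$
It suffices to show that the bracket is at least $\frac78(1+\sigma)t^2/(1+t)$.

Here we use the reserve. Inequality (3) with $y=r$ gives $3+\sigma\ge(3+t)\theta-2\delta$, and so $1-\theta+\delta\ge(t-\sigma)_+/4$. The bracket is at least $\sigma+(1+t-\sigma)(1-\theta+\delta)$. The lemma thus follows from
$$\sigma+\tfrac14(1+t-\sigma)(t-\sigma)_+\ \ge\ \frac78\cdot\frac{(1+\sigma)t^2}{1+t}\qquad(\sigma,t\in[0,1]), \tag{5}$$
which we prove in Appendix A.1. ∎

## 5 Dispersion with submodular quality function

We may assume that each budget is positive and at most the number of parts that its cluster meets. Let $M\le\mathrm{OPT}$ be the best value of a solution with at most two elements. If $M=0$, every solution is optimal, so let $M>0$. A cluster with budget at least 2 has diameter at most $2M$.

**Copies.** Each cluster $j$ gets a *small copy*, whose budget is $b_j$ if $b_j\le K^2$ and $K$ otherwise. If $b_j>K^2$, it also gets a *large copy* with budget $b_j$.

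An *item* is a copy together with an element of its cluster. Items inherit distances, parts and quality from their elements. Let $N$ be the number of items. From now on $i$ and $j$ index copies, and a subscript restricts a set or vector to a copy. A set of items of a small copy is *admissible* if it respects the budget of the copy and its items lie in distinct parts.

We represent an optimal solution by items. Each of its sets goes to the small copy if it fits there, and to the large copy otherwise. A set in a large copy $i$ with more than $(1-\delta)b_i$ items is cut down at random to $\lfloor(1-\delta)b_i\rfloor$ items. Each item and each pair survives with probability $1-O(\delta)$. So there is a set $O$ of items from distinct parts, admissible in every small copy, such that
$$Q(O)+\sum_iD(O_i)\ge(1-O(\delta))\,\mathrm{OPT}, \tag{6}$$
and in every large copy either $O_i=\emptyset$ or $K<|O_i|\le(1-\delta)b_i$.

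A *fractional solution* is a vector $x$ on the items with $x(P)\le1$ for every part, $|x_i|\le b_i$ for every large copy, and admissible support in every small copy. Its value is
$$V(x)=F(x)+\sum_{i\text{ small}}D(x_i)+\sum_{i\text{ large}}(1-2/|x_i|)_+D(x_i).$$

**Lemma 5.1.** *A fractional solution $x$ can be rounded in polynomial time to a solution of expected value at least $(1-O(\delta))V(x)$.*

The proof is in Appendix A.2.

**Potential.** A *state* is a fractional solution $x$ with a credit $\Psi_i$ for each large copy. For a small copy we set $\Psi_i=\frac34D(x_i)$ and $p(v)=\frac34d(v,x_i)$, so that here too removing $r_i$ costs at most $p\cdot r_i$. Only large copies are called full. The potential is
$$\Phi=\tfrac45F(x)+\sum_i\Psi_i.$$

Order the items, and let $x_{<v}$ keep only the coordinates of $x$ before $v$. Define
$$q(v)=\tfrac45\,\partial_vF(x_{<v}),\qquad G(o)=\tfrac45\big(F(x\oplus o)-F(x)\big),$$
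where $x\oplus o=x+o-xo$ coordinatewise. This $q$ is the one we use in Lemmas 4.5 and 4.6.

Telescoping gives $q\cdot x=\frac45F(x)$. For $a\le x$, submodularity gives $q\cdot a\le\frac45F(a)$. If also $a+o\le1$, then $\frac45(F(a+o)-F(a))\ge G(o)$. Hence
$$\tfrac45\big(F(a+o)-F(x)\big)\ge G(o)-q\cdot(x-a). \tag{7}$$
The *total price* is $\pi=p+q$ on small copies and $\pi=p+\frac32q$ on large copies.

**Moves.** A move removes a vector $r\le x$ and inserts a vector $o$, subject to $(x-r+o)(P)\le1$ for every part. It also specifies a pairing in each $o_i$, of length $w_i$.

A move has at most one *leader* copy $j$. Every other full copy $i$ must satisfy $|o_i|\le|r_i|$ and use only short pairs. All remaining copies have $o_i=0$. The *type* of the move determines the leader, its constraints, and a bonus $\beta$.

- *Plain.* There is no leader, and $\beta=0$.
- *Replace$(j,T)$*, for a small copy $j$ and an admissible set $T$. We require $o_j=\mathbf 1_T$, and the rest of $x_j$ is removed as well. The bonus is $\beta=\frac34D(T)-\frac34D(x_j)-q\cdot x_j$.
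- *Grow$(j,t)$*, for a large copy $j$ that is not full and an integer $t$ with $K<t\le b_j$. We require $t\le|x_j-r_j+o_j|\le b_j$. The bonus is $\beta=(t/2-4)w_j$.
- *Swap$(j,e)$*, for a full copy $j$ and a long pair $e$. We require $o_j=\mathbf 1_e$ and $|r_j|\le2$, and the vector $z$ of Lemma 4.5 is removed as well. The bonus is $\beta=(|x_j|/2-5)d(e)$.

The *score* of a move is $L+G(o)$, where
$$L=\beta-\pi\cdot r+\sum_{i\text{ full, not the leader}}(|x_i|/2-4)\,w_i.$$
By Lemmas 4.3–4.6 and (7), executing a move produces a state and increases $\Phi$ by at least the score. For Grow, note that $|x_j-r_j|+|o_j|/2\ge t/2$, so $\kappa\ge t/2-4$.

There are $N^{O(K^2)}$ types. The moves of one type form a polytope with a description of polynomial size, and $L$ is affine on it. Put $T=\emptyset$ for types other than Replace. The *benchmark* of a move is
$$B=L+G(\mathbf 1_T)+\tfrac58\big(G(o)-G(\mathbf 1_T)\big).$$
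Let $\eta=\delta M/(K(N+1))$.

**Lemma 5.2.** *For fixed $K$, in polynomial time and with high probability, we can find a move whose score is at least the largest benchmark minus $\eta$.*

The proof is in Appendix A.3.

> **Algorithm 1** (Cascade search)
>
> **Input:** An instance of ICDQ and an integer $K\ge10$.
> **Output:** A solution $S_1,\dots,S_m$.
>
> 1. Create the copies. Set $x\gets0$ and all $\Psi_i\gets0$.
> 2. Find a move by Lemma 5.2.
> 3. If its score is at least $\eta$, execute it and return to step 2.
> 4. Round $x$ by Lemma 5.1 and return the result.

To analyze the algorithm, we split the change from $x$ to a target set into cascades.

**Lemma 5.3.** *Let $A$ be a set of items from distinct parts with $|A_i|\le|x_i|$ for every full copy $i$. Let $A$ be partitioned into nonempty sets $T_1,T_2,\dots$, each inside one copy, and possibly empty sets $Y_i$, one inside each full copy. Put $T_0=\emptyset$. There are numbers $\lambda_{ik}\ge0$ and vectors $r^k$ such that, with*
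$$o^k=\mathbf 1_{T_k}+\sum_{i\text{ full}}\lambda_{ik}\mathbf 1_{Y_i},$$
*the following hold for all full copies $i$ and all $k\ge0$.*

*(a) $\sum_k\lambda_{ik}=1$ and $\sum_kr^k=x$.*

*(b) $(x-r^k+o^k)(P)\le1$ for every part $P$.*

*(c) $\lambda_{ik}|Y_i|\le|r^k_i|$.*

*(d) If $k\ge1$ and $T_k$ lies in copy $i$, then $\lambda_{ik}=0$ and $|r_i^k|\le|T_k|$.*

*Proof.* Define a linear map $R$ by $R(o)(v)=x(v)\,o(P_v)$, where $P_v$ is the part of $v$. Then $|R(o)|\le|o|$. For $o\le\mathbf 1_A$ we have $R(o)\le x$ and $(x-R(o)+o)(P)\le1$. Given $\lambda$, set
$$r^0=R(o^0)+x-R(\mathbf 1_A),\qquad r^k=R(o^k)\quad(k\ge1).$$

Consider all $\lambda\ge0$ that satisfy $\sum_k\lambda_{ik}\le1$, condition (c), and the equation in (d). This set is compact and contains $0$. Each member satisfies (b). Each member also satisfies the inequality in (d), because for such $i$ and $k$,
$$|r^k|\le|o^k|\le|T_k|+\sum_{i'\ne i}|r^k_{i'}|.$$

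Choose a member that maximizes $\sum_{i,k}\lambda_{ik}$. Suppose that the set $I=\{i:\sum_k\lambda_{ik}<1\}$ is nonempty. Raising an entry of $\lambda$ can only increase the vectors $r^k$. So for $i\in I$, maximality makes (c) tight for every $k\ge1$ with $T_k$ outside copy $i$.

Now raise $\lambda_{i0}$ for all $i\in I$ simultaneously, until every row sums to 1. Then $\sum_ko^k=\mathbf 1_A$ and $\sum_kr^k=x$, while $r^k$ is unchanged for $k\ge1$. For $i\in I$, tightness and (d) give, in terms of the new values,
$$|r^0_i|=|x_i|-\sum_{k\ge1}|r_i^k|\ge|x_i|-(1-\lambda_{i0})|Y_i|-\big(|A_i|-|Y_i|\big)\ge\lambda_{i0}|Y_i|.$$
So (c) still holds, contradicting maximality. Hence $I=\emptyset$, and (a) follows. ∎

**Lemma 5.4.** *For every state there are at most $N+1$ moves, with benchmarks $B_k$, and numbers $\alpha_k\in[\delta,1]$ such that*
$$\sum_kB_k/\alpha_k\ge\big(\tfrac12-O(\delta)\big)\mathrm{OPT}-\big(2+O(\delta)\big)V(x).$$

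*Proof.* Declare each small copy with $O_j\ne\emptyset$ *active* with probability $2/3$. Let $A$ consist of the items of $O$ in active or large copies. In each large copy with $O_i\neq\emptyset$, fix a matching of $O_i$ of length at least $D(O_i)/|O_i|$. Apply Lemma 5.3 with the following sets $T_k$:

- $O_j$, for each active copy $j$;
- $O_j$, if nonempty, for each large copy $j$ that is not full;
- each long pair in the matching of a full copy.

The rest of $O_i$ in a full copy is $Y_i$. In $o^k$ we give weight $\lambda_{ik}$ to the matching pairs inside $Y_i$, all of which are short. We give weight 1 to the matching pairs inside $T_k$.

Index $0$ then gives a Plain move. Sets of the first and third kinds give Replace and Swap moves. For all these we put $\alpha_k=1$.

For a set $T_k=O_j$ of the second kind, let $t=|O_j|$. Scale $r^k$, $o^k$ and the pairings by the largest $\alpha_k\le1$ for which
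$$|x_j|+\alpha_k\big(t-|r_j^k|\big)\le b_j.$$
Copy $j$ is not full, so $\alpha_k\ge\delta$. The left side is at least $t$ if $\alpha_k=1$, and it equals $b_j$ otherwise. Scaling preserves the other constraints, so we obtain a move of type Grow$(j,t)$.

Next we bound the quality terms. Order $O$ with the items of small copies first. Let $\mu(v)$ be the increase in $G$ when $v$ is added to its predecessors. Then
$$\mu(O)=G(\mathbf 1_O)\ge\tfrac45\big(Q(O)-F(x)\big).$$
By submodularity, each of our moves has $G(\mathbf 1_T)\ge\mu(T)$ and $G(o)-G(\mathbf 1_T)\ge\mu\cdot(o-\mathbf 1_T)$.

In the sum $\sum_kB_k/\alpha_k$, the removed vectors add up to $x$. Each matching pair of a large copy $i$ has total weight 1, and its length has coefficient at least $|O_i|/2-5\ge(\frac12-5\delta)|O_i|$. Therefore
$$\begin{aligned}\sum_k\frac{B_k}{\alpha_k}\ge{}&-\pi\cdot x+\sum_{i\text{ large}}\Big[\big(\tfrac12-5\delta\big)D(O_i)+\tfrac58\mu(O_i)\Big]\\&+\sum_{j\text{ active}}\Big[\tfrac34D(O_j)-\tfrac34D(x_j)-q\cdot x_j+\mu(O_j)\Big].\end{aligned}$$

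For a small copy, $\pi\cdot x_j=\frac32D(x_j)+q\cdot x_j$. So the expectation of the right side, over the choice of active copies, is at least
$$\big(\tfrac12-5\delta\big)\sum_iD(O_i)+\tfrac58\mu(O)-\tfrac53\,q\cdot x-2\sum_{j\text{ small}}D(x_j)-\sum_{i\text{ large}}p\cdot x_i.$$
Here $\frac58\mu(O)-\frac53q\cdot x\ge\frac12Q(O)-\frac{11}6F(x)$. Now apply (4) and (6), and fix a choice of active copies that attains at least the expectation. ∎

**Theorem 5.5.** *For every fixed $\varepsilon>0$, Algorithm 1 with a suitable $K=O(1/\varepsilon)$ is a randomized polynomial-time $(4+\varepsilon)$-approximation for ICDQ.*

*Proof.* The potential is always $O(N^2M)$, and each executed move raises it by at least $\eta$. So there are $O(K^2N^3)$ iterations. Appendix A.4 deals with sampling errors and bit lengths.

At termination every benchmark is at most $2\eta$. The sum in Lemma 5.4 is then at most $2\eta K(N+1)\le2\delta\,\mathrm{OPT}$. Hence $V(x)\ge(\frac14-O(\delta))\mathrm{OPT}$, and Lemma 5.1 completes the proof. ∎

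The proof uses the triangle inequality only inside a cluster. The theorem therefore also holds when each cluster has its own metric.

## 6 Hardness of approximation

We now show that no algorithm improves on the factor 4. Randomized ETH states that 3-SAT has no bounded-error algorithm with subexponential running time.

**Theorem 6.1.** *Assume randomized ETH. For no $\varepsilon>0$ does ICD with a partition constraint admit a randomized polynomial-time $(4-\varepsilon)$-approximation. This holds even if all budgets are equal and all distances between distinct elements are 1 or 2. For deterministic algorithms, ETH suffices.*

We use two known results.

**Constraint satisfaction** [7, Theorem 1]. An instance has $k$ variables over an alphabet $\Sigma$, and a constraint on every pair of variables. Under ETH, no polynomial-time algorithm distinguishes satisfiable instances from those in which every assignment satisfies less than a $2^{(\log k)^{3/4}}/k$ fraction of the constraints. The proof is a reduction from 3-SAT, so it also covers randomized algorithms under randomized ETH.

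**Covering** [8]; see also [5, proof of Theorem 3]. We are given an integer $\tau$ and sets $A_1,\dots,A_m\subseteq X$, each of size $a=|X|/\tau$. For every constant $\zeta>0$ it is NP-hard to distinguish the following cases.

- *Yes:* some $\tau$ of the sets partition $X$.
- *No:* for every $i$, any $i$ sets cover at most $(1-e^{-i/\tau}+\zeta)|X|$ elements.

The original bound is $1-(1-1/\tau)^i+\zeta$, for $i$ up to any constant multiple of $\tau$ and with $\tau$ arbitrarily large. It gives the form above after adjusting $\zeta$.

*Proof of Theorem 6.1.* Fix a small $\zeta>0$, and let $\Gamma$ be an instance of the first problem. Instances with bounded $k$ can be solved by enumeration. So we may assume that $1/k\le\zeta$, and that $\Gamma$ is either satisfiable or has no assignment satisfying more than a $\zeta$ fraction of its constraints. Satisfiability of $\Gamma$ is in NP. Hence we can also compute a covering instance that is a Yes instance if $\Gamma$ is satisfiable, and a No instance otherwise.

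Let $U=X\times[k]\times\Sigma$, with one part $\{u\}\times\{l\}\times\Sigma$ for each $u\in X$ and $l\in[k]$. The clusters are $C_j=A_j\times[k]\times\Sigma$, each with budget $b=ak$. Two elements $(u,l,\sigma)$ and $(u',l',\sigma')$ are at distance 2 if $l\ne l'$ and $(\sigma,\sigma')$ satisfies the constraint on $l$ and $l'$. All other distinct elements are at distance 1.

Suppose that $\Gamma$ is satisfiable. Take the $\tau$ clusters whose sets partition $X$, and in each part choose the value given by a satisfying assignment. This solution has value at least $2\tau a^2\binom k2\ge(1-\zeta)\tau b^2$.

Suppose that $\Gamma$ is not satisfiable, and consider any solution. Write $|S_j|=s_jb$. Then $0\le s_j\le1$ and $\sum_js_j\le\tau$.

First we count the pairs at distance 2 in $S_j$. For each variable $l$, independently choose $u\in A_j$ uniformly. Give $l$ the value that $S_j$ uses in part $(u,l)$, or any value if there is none. Each pair at distance 2 is chosen with probability $1/a^2$, and distinct chosen pairs satisfy distinct constraints. So there are at most $a^2\zeta\binom k2\le\zeta b^2/2$ such pairs. There are also at most $s_j^2b^2/2$ of them. Taking the geometric mean of these bounds,
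$$D(S_j)\le\big(s_j^2+\sqrt\zeta\,s_j\big)b^2/2.$$

Next we bound the sizes. By the No condition and the partition constraint, any $i$ of the numbers $s_j$ sum to at most $\tau(1-e^{-i/\tau}+\zeta)$. Hence for $0<y\le1$,
$$\sum_j(s_j-y)_+\le\tau\max_{t\ge0}\big(1-e^{-t}+\zeta-ty\big)=\tau\,(1-y+y\ln y+\zeta).$$
Integrating gives
$$\sum_js_j^2=2\int_0^1\sum_j(s_j-y)_+\,dy\le\tau\big(\tfrac12+2\zeta\big).$$

So every solution has value at most $(\frac14+\zeta+\frac12\sqrt\zeta)\tau b^2$. For small $\zeta$, a $(4-\varepsilon)$-approximation distinguishes the two cases, after a constant number of repetitions if it is randomized. ∎

## 7 Conclusion

Under randomized ETH, the approximation threshold of intra-cluster diversification with a partition constraint is 4. One factor 2 comes from finding a diverse set, and the other from deciding which clusters to serve. Budgets and a monotone submodular quality function cause no further loss.

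Our lower bound needs parts with more than one element, and clusters that cannot all be filled. We have not determined the threshold when either feature is absent. The algorithm takes time $N^{O(1/\varepsilon^2)}$, so a practical method with the same guarantee remains to be found. Replacing the partition by a general matroid is another natural direction.

## Appendix A: Proofs

### A.1 Proof of inequality (5)

If $\sigma\ge t$, then $t/(1+t)\le\sigma/(1+\sigma)$. The right side is then at most $t\sigma\le\sigma$.

Otherwise let $\xi=t-\sigma$. The left side equals $t-\frac34\xi+\frac14\xi^2$, and the right side is at most $\frac78t^2(1-\xi/2)$. For fixed $\xi$, the difference of these two expressions is concave in $t\in[\xi,1]$. Its values at $t=1$ and $t=\xi$ are
$$\tfrac1{16}\big(2-5\xi+4\xi^2\big)\qquad\text{and}\qquad\tfrac{\xi}{16}\big(4-10\xi+7\xi^2\big).$$
The two quadratics have discriminants $-7$ and $-12$, so both values are non-negative. ∎

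### A.2 Proof of Lemma 5.1

Each part independently picks at most one item, choosing $v$ with probability $(1-\delta)x(v)$. Each original cluster receives the elements picked in its copies. If their number exceeds its budget $b$, it keeps a uniformly random subset of size $b$. The result $S$ is a solution.

Only clusters with $b>K^2$ can overflow. Condition on one or two given items of such a cluster being picked. The number $Z$ of its other picked items has mean and variance at most $(1-\delta)(b+K)\le b$. So each given item is discarded with probability at most
$$\mathbb E(Z+2-b)_+/b\le(2+\sqrt b)/b\le2\delta.$$

*Dispersion.* Two items $u,v$ from one copy and different parts are both kept with probability at least $(1-O(\delta))x(u)x(v)$. In a small copy, all pairs in the support are of this kind. In a large copy, $d(u,v)\le(d(u,x_i)+d(v,x_i))/|x_i|$. Since $x(P)\le1$, pairs within a part contribute at most $2D(x_i)/|x_i|$ to $D(x_i)$. This accounts for the dispersion terms of $V(x)$.

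*Quality.* Order the parts. Let $Y$ be the picked set, and let $Y'$ be sampled in the same way with probabilities $x(v)$. A subscript $<v$ restricts a set to the parts before that of $v$. Write $Q(v\mid W)$ for the marginal gain of $v$ on $W$. By submodularity, $Q(S)\ge\sum_{v\in S}Q(v\mid Y_{<v})$.

Condition on $v\in S$. If the cluster of $v$ cannot overflow, the other parts are unaffected. Otherwise their outcomes are reweighted by $\min\{1,b/(Z+1)\}$. Changing one outcome changes this weight by a factor of at most $1+1/b\le1/(1-\delta)$. So, given any outcomes of the remaining parts, a part picks $u$ with probability at most $x(u)$.

Sampling the parts in order, we can thus couple the conditioned $Y_{<v}$ to be a subset of $Y'_{<v}$. Hence
$$\mathbb E\,Q(S)\ge(1-3\delta)\sum_vx(v)\,\mathbb E\,Q(v\mid Y'_{<v})=(1-3\delta)\,\mathbb E\,Q(Y').$$
Finally, $\mathbb E\,Q(Y')\ge F(x)$. Indeed, by submodularity, replacing independent inclusion within one part by a single pick with the same marginals cannot decrease the expected quality. ∎

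### A.3 Proof of Lemma 5.2

We follow Feldman [9], and include the argument because we compare with a fractional point. Fix a type whose polytope is nonempty. Write $o'=o-\mathbf 1_T$ and $H(o')=G(o)-G(\mathbf 1_T)$. Then $H$ is the multilinear extension of a monotone submodular function with marginal gains at most $M$, and $H(0)=0$.

Fix a large integer $\tau$, put $\rho=1-1/\tau$, and start from $y^0=0$. For $k=0,\dots,\tau-1$, use linear programming to choose a move of this type that maximizes
$$L+\rho^{\tau-k-1}\,\nabla H(y^k)\cdot o'.$$
Let $L^k$ be its value of $L$, and set $y^{k+1}=y^k+o'/\tau$. Output the average of the chosen moves.

Let $L^*$ and $o^*$ be the values of $L$ and $o'$ for any move of the type. Monotonicity and submodularity give $H(y)+\nabla H(y)\cdot o^*\ge H(o^*)$. A first-order expansion then shows that
$$\frac{L^k}{\tau}+\rho^{\tau-k-1}H(y^{k+1})-\rho^{\tau-k}H(y^k)\ge\frac{L^*+\rho^{\tau-k-1}H(o^*)}{\tau}-O\Big(\frac{N^2M}{\tau^2}\Big).$$
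Summing over $k$, the output satisfies
$$L+H(y^\tau)\ge L^*+(1-1/e)H(o^*)-O(N^2M/\tau).$$
Since $1-1/e>5/8$, a polynomial $\tau$ suffices. We run this procedure for every type and return the move of largest score. ∎

### A.4 Numerical precision in Theorem 5.5

All values and derivatives of $F$, $G$ and $H$ are expectations of quantities bounded by $NM$. With polynomially many samples we estimate them within $\eta/\mathrm{poly}(N)$, with total failure probability at most $\delta$. For $q$ we use upper estimates, which preserve (7). Lemmas 4.5 and 4.6 hold for any non-negative $q$. The errors therefore change the final bound by $O(\delta M)$.

To keep bit lengths polynomial, after each move we round $x$ and the credits of the large copies down to a fine grid. Rounding $x$ is a removal, to which Lemma 4.3 applies, and lowering a credit leaves it a credit. Total prices on the support of $x$ are $O(NM)$, so the loss can be made negligible compared with $\eta$.

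Each iteration thus still raises $\Phi$ by at least $\eta/2$. We cap the number of iterations accordingly, so the running time is polynomial even if an estimate fails. ∎
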